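# Lower Bounds on Answer Set Checking for Logic Programs with Succinctly Given Abstract Constraint Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Son, Pontelli, and Tu defined answer sets for programs with arbitrary abstract constraint atoms (c-atoms) by means of conditional satisfaction. They suggested modifying this notion to obtain semantics between theirs and that of Marek and Remmel. We study how far such a modification can lower the cost of answer set checking.

Our lower bounds hold for every semantics with two properties: it gives the least model to basic positive programs with monotone c-atoms, and it keeps an answer set when one of its atoms is added as a fact.

If c-atoms are given by Boolean formulas, even of constant depth, then no such semantics has polynomial-time answer set checking unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. If c-atoms are accessed by membership queries, then every checker that is correct on all programs makes $\Omega((2/\sqrt3)^n)$ queries on some monotone program whose only non-elementary c-atom has $n$ atoms. This bound is unconditional. We construct a modification of conditional satisfaction that attains it, up to polynomial factors, on all basic positive programs with convex c-atoms. The two original semantics need $\Omega(2^n)$ queries on these programs.

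## 1. Introduction and Motivation

Abstract constraint atoms give a common description of aggregates, weight constraints, and similar constructs of logic programming (Marek & Remmel, 2004; Marek & Truszczyński, 2004). If rule heads are atoms and rule bodies consist of monotone c-atoms, a program has a least model, which is its intended meaning. For non-monotone c-atoms there are several competing definitions.

Two of them regenerate a candidate model $M$ by a fixpoint iteration. They differ in when a set $S\subseteq M$ of derived atoms establishes a c-atom that is true in $M$. Marek and Remmel (2004) ask that *some* subset of $S$ satisfy it. Son, Pontelli, and Tu (2007) ask that *every* set between $S$ and $M$ satisfy it, and call this conditional satisfaction. At the end of their paper they describe the two semantics as the extremes of a continuum, to be explored by changing conditional satisfaction.

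Cost is a natural guide for this exploration. A c-atom is rarely given by the list of its solutions. It is given by an expression or a procedure that evaluates it, and both extremes then quantify over exponentially many evaluations. One quantifier is universal and the other existential, so one may hope that some compromise avoids both. This raises the question: *"how cheap can answer set checking be made, if we are free to choose the semantics?"*

We allow any semantics that is right on monotone programs and keeps an answer set when one of its atoms is added as a fact. We call such a semantics *proper*. It need not be defined by a fixpoint, and its answer sets need not be minimal.

This freedom makes lower bounds harder to prove. The definition prescribes answers only for monotone programs, where they are easy to compute, so the usual reductions do not apply. Our arguments use *pairs* of programs. Each member of a pair is hard to tell from a monotone program, and no proper semantics can treat both members as it treats their monotone counterparts.

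The contributions of the paper are the following.

- Answer set checking for c-atoms given by constant-depth formulas is NP-hard, under nonuniform truth-table reductions, for *every* proper semantics. For c-atoms given by circuits, it takes exponential time under the nonuniform Exponential Time Hypothesis (Proposition 2, Corollary 1).
- For c-atoms accessed by queries, we determine up to polynomial factors the trade-off between the costs of acceptance and rejection on a simple family of monotone programs (Propositions 4 and 5). The two known semantics lie at the ends of this trade-off.
- The least number of queries that a checker for a proper semantics can guarantee on monotone programs is $(2/\sqrt3)^n\approx1.155^n$, up to polynomial factors, where $n$ bounds the domains of c-atoms. It is attained by a modification of conditional satisfaction (Corollary 2).

Section 2 fixes the notation, and Section 3 introduces proper semantics. Sections 4 and 5 treat circuits and queries, respectively. Section 6 discusses earlier work and the scope of the results, and Section 7 concludes. The proofs of propositions and corollaries are collected in Appendix A.

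## 2. Preliminaries—Programs, Semantics, and Checkers

### 2.1 Syntax and Satisfaction

A *c-atom* is a pair $A=(A_d,A_c)$, where the *domain* $A_d$ is a finite set of atoms and $A_c\subseteq2^{A_d}$ is the set of *solutions*. We write $I\models A$ if $I\cap A_d\in A_c$. An atom $a$ is identified with the *elementary* c-atom $(\{a\},\{\{a\}\})$.

Let $[S,M]=\{I\mid S\subseteq I\subseteq M\}$. A c-atom is *monotone* if $I\in A_c$ implies $[I,A_d]\subseteq A_c$. It is *convex* if $I,J\in A_c$ implies $[I,J]\subseteq A_c$.

A *program* is a finite set of rules $a\leftarrow A_1,\dots,A_k$, where $a$ is an atom and the $A_i$ are c-atoms. These are the basic positive programs of Son et al. (2007), without constraint rules. Lower bounds for them carry over to any larger language, whatever its treatment of negation-as-failure.

A *model* is a set of atoms containing the head of every rule whose body it satisfies. A program is monotone (convex) if all its c-atoms are.

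### 2.2 Previously Proposed Semantics

For $S\subseteq M$, define
$$S\models^\forall_M A\iff I\models A\text{ for every }I\in[S,M],$$
$$S\models^\exists_M A\iff M\models A\text{ and }I\models A\text{ for some }I\subseteq S.$$
For a relation $\rhd$ of this kind, let
$$T_P^\rhd(S,M)=\{a\mid (a\leftarrow A_1,\dots,A_k)\in P,\ S\rhd_M A_i\text{ for all }i\}.$$
A model $M$ of $P$ is a *$\rhd$-answer set* if iterating $T_P^\rhd(\cdot,M)$ from $\emptyset$ yields $M$.

The relation $\models^\forall$ is conditional satisfaction and gives the answer sets of Son et al. (2007). The relation $\models^\exists$ gives those of Marek and Remmel (2004).

We also refer to *FLP-answer sets* (Faber, Leone, & Pfeifer, 2004). A set $M$ is one if it is a minimal model of the rules whose bodies $M$ satisfies.

### 2.3 Answer Set Checking

A *semantics* $\sigma$ assigns to each program $P$ a family $\sigma(P)$ of sets of atoms. We consider two ways of giving non-elementary c-atoms.

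- In the *circuit model*, a c-atom comes with a Boolean circuit deciding membership in $A_c$. The semantics may depend on how this circuit is written.
- In the *query model*, the input lists the rules and the domains. Solutions are learned through queries "is $I\in A_c$?", and only queries are counted.

A *checker* for $\sigma$ is a possibly randomized algorithm that, on every input $(P,M)$, decides whether $M\in\sigma(P)$ with error probability at most $1/4$. Cost bounds refer to all its runs. When we measure its cost on monotone programs, it must still be correct on the other programs, and it is not told which kind it has been given.

## 3. Proper Semantics

We first say what we mean by a modification of conditional satisfaction.

**Definition 1.** A relation $\rhd$ is *intermediate* if, for all c-atoms $A$ and all $S\subseteq S'\subseteq M$:

1. $S\models^\forall_M A$ implies $S\rhd_M A$, and $S\rhd_M A$ implies $S\models^\exists_M A$;
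2. $S\rhd_M A$ implies $S'\rhd_M A$.

The $\rhd$-answer sets then form an *intermediate semantics*.

The second condition makes $T_P^\rhd(\cdot,M)$ monotone. Our lower bounds apply to a wider class.

**Definition 2.** A semantics $\sigma$ is *proper* if:

- **(P1)** for every monotone program $P$, the only member of $\sigma(P)$ is the least model of $P$;
- **(P2)** if $M\in\sigma(P)$ and $a\in M$, then $M\in\sigma(P\cup\{a\leftarrow\})$.

**Proposition 1.** *Every intermediate semantics is proper, and so is the FLP semantics.*

The hard programs all have the same shape.

**Definition 3.** Let $A$ be a c-atom, $S\subseteq A_d$, and $h\notin A_d$. The *probe* $P(A,S)$ consists of the rules
$$h\leftarrow A,\qquad d\leftarrow h\quad(d\in A_d),\qquad s\leftarrow\quad(s\in S).$$
Its *width* is $|A_d|$, and its *candidate* is $M_A=A_d\cup\{h\}$. We put $\sigma(A,S)=1$ if $M_A\in\sigma(P(A,S))$, and $\sigma(A,S)=0$ otherwise.

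A probe is always checked together with its candidate.

> **Observation 1.** Let $\sigma$ be proper.
>
> 1. If $S\subseteq S'\subseteq A_d$, then $\sigma(A,S)\le\sigma(A,S')$.
> 2. If $A$ is monotone, then $\sigma(A,S)=1$ iff $S\in A_c$.

The first item follows from (P2). The second follows from (P1), since the least model of a monotone probe is $M_A$ if $S\in A_c$, and is $S$ otherwise.

The next example shows that neither condition alone causes any hardness.

**Example 1.** Let $S\rhd_M A$ mean that $M\models A$ and $M\cap A_d\subseteq S$, following Gelfond and Zhang (2014). The resulting semantics satisfies (P2) and can be checked in polynomial time. It violates (P1), since it rejects the least model of $P(A,\{a\})$ when $A$ expresses $a\vee b$.

Next, accept a model $M$ if it is reached from $\emptyset$ by repeatedly adding the heads of all rules whose bodies hold both in the current set and in $M$. This semantics satisfies (P1) and can be checked in polynomial time. It violates (P2): for $A=(\{a,b\},\{\emptyset,\{a,b\}\})$, it accepts $M_A$ for $P(A,\emptyset)$ but not for $P(A,\{a\})$. $\Box$

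## 4. C-Atoms Given by Circuits: A Reduction Based Approach

From two formulas $\psi$ and $\varphi$ we build a c-atom $A$ that is monotone if either formula is unsatisfiable. A satisfying assignment of $\psi$ yields a set $S$, and one of $\varphi$ yields a set $S'\supseteq S$.

By Observation 1, either $\sigma(A,S)=0$ or $\sigma(A,S')=1$. The first outcome will prove that $\varphi$ is satisfiable, and the second that $\psi$ is. For this to be useful, $S$ must be produced without an assignment for $\varphi$, and $S'$ without one for $\psi$. In addition, $A$ must have a small circuit.

### 4.1 Encoding Two Assignments in Nested Sets

A *block* consists of four atoms $e_0,\dots,e_3$. Each bit has two *lower* and two *upper patterns*.

| bit | lower patterns | upper patterns |
|---|---|---|
| $0$ | $\{e_0\},\ \{e_2\}$ | $\{e_0,e_1\},\ \{e_2,e_3\}$ |
| $1$ | $\{e_1\},\ \{e_3\}$ | $\{e_1,e_2\},\ \{e_3,e_0\}$ |

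Let $D$ be a union of $N$ disjoint blocks. For $x\in\{0,1\}^N$, let $L(x)$ be the family of subsets of $D$ whose part in block $k$ is a lower pattern of $x_k$, for every $k$. Define $U(x)$ in the same way from upper patterns.

A block is *light* in $I$ if at most one of its atoms is in $I$, and *heavy* otherwise. The following facts can be read off the table.

> **Observation 2.**
>
> 1. For all $x,y\in\{0,1\}^N$, inclusion is a bijection between $L(x)$ and $U(y)$.
> 2. The part of $I$ in a light block contains a lower pattern of at most one bit. The part of $I$ in a heavy block is contained in an upper pattern of at most one bit.

By the first item, there is a random pair $S\subseteq S'$ in which $S$ is uniform in $L(x)$ and $S'$ is uniform in $U(y)$. The distribution of $S$ does not depend on $y$, and that of $S'$ does not depend on $x$. By the second item, a set between $S$ and $S'$ reveals $x_k$ or $y_k$ in every block $k$.

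### 4.2 The Reduction

**Definition 4.** An *encoding* consists of maps $E,E':\{0,1\}^m\to\{0,1\}^N$ and an upward closed family $B\subseteq2^D$. For 3-CNF formulas $\psi,\varphi$ over $m$ variables, let
$$\mathit{Up}_\psi=\{I\subseteq D\mid I\supseteq S\text{ for some }w\models\psi\text{ and }S\in L(E(w))\},$$
$$\mathit{Down}_\varphi=\{I\subseteq D\mid I\subseteq S'\text{ for some }w\models\varphi\text{ and }S'\in U(E'(w))\}.$$
The c-atom $A_{\psi,\varphi}$ has domain $D$ and solutions
$$(\mathit{Up}_\psi\setminus B)\ \cup\ (B\setminus\mathit{Down}_\varphi).$$

The family $B$ serves to eliminate the search for $w$.

**Example 2.** Arrange $m^2$ blocks in a square, and put $E(w)_{ij}=w_i$ and $E'(w)_{ij}=w_j$. Let $I\in B$ iff some row consists of blocks that are heavy in $I$.

If $I\notin B$, every row has a light block, so at most one $w$ can witness $I\in\mathit{Up}_\psi$. If $I\in B$, every column has a heavy block, so at most one $w$ can witness $I\in\mathit{Down}_\varphi$. In either case, $A_{\psi,\varphi}$ is evaluated by testing at most one assignment. $\Box$

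**Proposition 2.** *Let $\sigma$ be proper. There is a polynomial-time algorithm, with polynomial-length advice depending only on $\sigma$ and $m$, that maps a 3-CNF $\varphi$ over $m$ variables to $O(m^3)$ probes $P(A_k,S_k)$ and bits $c_k$ such that:*

1. *$\varphi$ is satisfiable iff $\sigma(A_k,S_k)\ne c_k$ for some $k$;*
2. *if $\varphi$ is unsatisfiable, then every $A_k$ is monotone.*

*The $A_k$ can be given either (a) by formulas of a fixed depth over $4m^2$ atoms, or (b) by circuits over $48m$ atoms.*

**Corollary 1.** *Let $\sigma$ be proper.*

1. *If $\sigma$ has a checker for c-atoms given by formulas of this depth that runs in polynomial time on monotone programs, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
2. *If $\sigma$ has a checker for c-atoms given by circuits that runs in time $2^{\varepsilon n}s^{O(1)}$ on monotone programs with $n$ atoms and size $s$, then 3-SAT on $m$ variables has circuits of size $2^{O(\varepsilon m)}m^{O(1)}$.*
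3. *If answer set checking for $\sigma$ in the circuit model is in $\mathrm{NP}\cap\mathrm{coNP}$, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

The nonuniform Exponential Time Hypothesis states that, for some $\delta>0$, 3-SAT has no circuits of size $O(2^{\delta m})$. Under this hypothesis, the running time in the second item is impossible for some $\varepsilon>0$ that does not depend on $\sigma$.

## 5. C-Atoms Given by Oracles: A Covering Based Approach

In the query model we need no complexity assumption, and we can identify the base of the exponential.

### 5.1 Lower Bounds

The known semantics are as expensive as exhaustive search, for a simple reason.

**Proposition 3.** *Let $\sigma$ be the semantics of Marek and Remmel, or a proper semantics whose answer sets are minimal models. Every checker for $\sigma$ makes at least $2^{n-2}$ queries on some monotone probe of width $n$.*

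The second case includes conditional satisfaction (Son et al., 2007, Corollary 2) and the FLP semantics.

To treat all proper semantics, we separate acceptance from rejection. Let $q_+,q_-\ge1$. A checker has *cost $(q_+,q_-)$ at width $n$* if, on each monotone probe $P(A,S)$ of width $n$, it makes at most $q_+$ queries when $S\in A_c$ and at most $q_-$ queries otherwise.

For $0\le i\le t\le j\le n$, let
$$\alpha(i,t,j)=\frac{\binom{n-i}{t-i}}{\binom{j-i}{t-i}},\qquad
\beta(i,t,j)=\frac{\binom jt}{\binom{j-i}{t-i}}=\frac{\binom ji}{\binom ti}.$$
Suppose that $S\subseteq S'$ have sizes $i$ and $j$ in a domain of size $n$. Then $[S,S']$ contains a fraction $1/\alpha$ of the $t$-element supersets of $S$, and a fraction $1/\beta$ of the $t$-element subsets of $S'$. As $t$ goes from $i$ to $j$, $\alpha$ is nondecreasing and starts at $1$, while $\beta$ is nonincreasing and ends at $1$.

**Definition 5.** The pair $(q_+,q_-)$ is *$n$-feasible* if, for all $0\le i\le j\le n$, some $t$ with $i\le t\le j$ satisfies $\alpha(i,t,j)\le q_+$ and $\beta(i,t,j)\le q_-$.

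**Proposition 4.** *If a proper semantics has a checker of cost $(q_+,q_-)$ at width $n$, then $(8q_+,8q_-)$ is $n$-feasible.*

### 5.2 A Matching Modification of Conditional Satisfaction

We now weaken conditional satisfaction by inspecting only some members of each interval.

**Definition 6.** A *hub system* on a finite set $X$ assigns to each $Z\subseteq X$ families $H^+(Z)\subseteq[Z,X]$ and $H^-(Z)\subseteq[\emptyset,Z]$ such that $Z,X\in H^+(Z)$ and
$$H^+(Z)\cap H^-(R)\ne\emptyset\quad\text{whenever }Z\subseteq R\subseteq X.$$
Fix a hub system on every finite set of atoms. For $S\subseteq M$, use the system on $X=M\cap A_d$ to define
$$S\models^H_M A\iff H^+(Z)\subseteq A_c\ \text{ for some }Z\subseteq S\cap A_d.$$

This relation is intermediate. It is monotone in $S$. It follows from $S\models^\forall_M A$ by taking $Z=S\cap A_d$. It implies $S\models^\exists_M A$ because $Z,X\in H^+(Z)$.

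**Example 3.** The system with $H^+(Z)=[Z,X]$ and $H^-(Z)=\{Z\}$ gives conditional satisfaction. The system with $H^+(Z)=\{Z,X\}$ and $H^-(Z)=[\emptyset,Z]$ gives the relation of Marek and Remmel. They correspond to the feasible pairs $(2^n,1)$ and $(1,2^n)$. $\Box$

**Proposition 5.** *If $(q_+,q_-)$ is $n$-feasible, then some intermediate semantics has a deterministic checker of cost $(O(n^2q_+),O(n^2q_-))$ at width $n$.*

Propositions 4 and 5 match up to a factor $O(n^2)$. Balancing the two costs gives the following result, in which $\kappa=2/\sqrt3$.

**Corollary 2.**

1. *Every checker for a proper semantics makes $\Omega(\kappa^n)$ queries on some monotone probe of width $n$.*
2. *Some intermediate semantics has a deterministic checker that makes $O(\ell^2n^4\kappa^n)$ queries on every convex program with $\ell$ occurrences of c-atoms, each with a domain of size at most $n$.*

Heads are counted in $\ell$. On non-convex programs this checker may fall back on exhaustive search. A different relation improves on $2^n$ for all programs.

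**Proposition 6.** *Some intermediate semantics has a deterministic checker that makes $O(\ell^2\,6^{n/4})$ queries on every program, with $\ell$ and $n$ as above.*

## 6. Related Work and Discussion

### 6.1 Related Work

The complexity of answer set checking has been studied one semantics at a time, for example by Faber et al. (2004) and by Son and Pontelli (2007). Alviano, Faber, and Gebser (2021) survey the results. Each of those proofs uses the definition of the semantics in question. Proposition 2 uses only (P1) and (P2), so it also constrains future proposals.

Replacing conditional satisfaction by a general ternary relation is due to Liu, Pontelli, Son, and Truszczyński (2010). Vanbesien, Bruynooghe, and Denecker (2021) compare such relations by precision, and discuss the trade-off between precision and complexity for particular ones. Our intermediate relations are lower-monotone in their sense. Corollary 1 shows that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no intermediate relation can be evaluated in polynomial time on arbitrary formulas.

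Observation 1 connects our problem to local monotonicity filters (Saks & Seshadhri, 2010). A filter gives access to a monotone function that agrees with its input whenever the input is monotone. On the hypercube, Bhattacharyya et al. (2012) proved a lower bound of about $2^{0.162n}$ queries for nonadaptive filters, using transitive-closure spanners. Awasthi, Jha, Molinaro, and Raskhodnikova (2012) proved an exponential bound for adaptive filters of real-valued functions. Gergatsouli, Lucier, and Tzamos (2020) proved one for a related repair problem.

The idea of hiding a violation of monotonicity from both of its endpoints comes from this line of work. The proof of Proposition 4 also applies to adaptive filters of Boolean functions, where it gives $\Omega(\kappa^n)$ with $\kappa=2^{0.2075\ldots}$. Query bounds say nothing about algorithms that can read a circuit, which is the case covered by Proposition 2.

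Hub systems correspond to rectangle covers of the disjointness matrix. The random construction of these covers and the constant $2/\sqrt3$ are known from algorithms for orthogonal vectors (Nederlof & Węgrzycki, 2021; Alman & Li, 2025; Dürr, Kipouridis, Lampis, & Węgrzycki, 2025). Alman and Li also show that the constant is optimal for such covers. Lemmas 2 and 3 below are versions of these known bounds, proved here for completeness. Our contribution is to show that the covers define semantics, and that no adaptive checker for a proper semantics does substantially better.

The table in Section 4.1 realizes the non-signaling box of Popescu and Rohrlich (1994) by set inclusion. The halving argument that selects the advice follows Ko (1983).

### 6.2 Discussion

The c-atoms used for Propositions 2 and 4 are only mildly non-monotone. Each is the union of a convex and a monotone c-atom, so along a chain of sets it changes from false to true at most twice. These lower bounds therefore hold even for checkers that are required to be correct only on such c-atoms.

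"Twice" cannot be replaced by "once". Suppose that $A$ changes from false to true at most once along every chain, as convex c-atoms and their complements do. If $\emptyset\not\models A$, then $A$ is convex. Hence
$$S\models^\exists_M A\iff M\models A\ \text{ and }\ (\emptyset\models A\text{ or }S\models A).$$
Under this promise, the semantics of Marek and Remmel can be checked in polynomial time.

The lower bounds concern languages that admit arbitrary succinct c-atoms. They do not apply to c-atoms listed explicitly, or to a fixed repertoire of aggregates with visible weights.

The relation $\models^H$ is meant to show that the query bound is tight. It may depend on an ordering of the atoms. Moreover, by Proposition 3, every proper semantics that can be checked with $o(2^n)$ queries has non-minimal answer sets.

## 7. Conclusions and Future Work

For c-atoms given by formulas, no semantics combines correctness on monotone programs, stability under adding true atoms as facts, and polynomial-time answer set checking, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Within the continuum proposed by Son, Pontelli, and Tu there is nevertheless an exponential saving in queries. On monotone and convex programs, the base can be lowered from $2$ to $2/\sqrt3$ and no further.

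Two questions remain open. If queries are counted on all programs, we have only placed the optimal base between $2/\sqrt3\approx1.155$ and $6^{1/4}\approx1.565$. We also do not know whether $\mathrm P\ne\mathrm{NP}$ suffices to exclude deterministic polynomial-time checking.

## Appendix A

We start with three lemmas.

**Lemma 1.** *There are encodings for which a circuit for $A_{\psi,\varphi}$ can be computed from $\psi$ and $\varphi$ in polynomial time, such that either*

*(a) the circuit is a formula of fixed depth and $|D|=4m^2$, or*

*(b) $|D|=48m$, and the computation uses polynomial-length advice depending only on $m$.*

**Proof.** (a) Use the encoding of Example 2. Let $r_{i,c}$ say that $I$ contains a lower pattern of $c$ in every block of row $i$. Let $s_{j,c}$ say that, in every block of column $j$, the part of $I$ is contained in an upper pattern of $c$. These conditions, and membership in $B$, have formulas of fixed depth and polynomial size.

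We have $I\in\mathit{Up}_\psi$ iff some $w\models\psi$ makes $r_{i,w_i}$ true for all $i$. If $I\notin B$, then $r_{i,0}$ and $r_{i,1}$ exclude each other by Observation 2. In this case, $I\in\mathit{Up}_\psi$ is equivalent to
$$u:=\bigwedge_i(r_{i,0}\vee r_{i,1})\wedge\psi(r_{1,1},\dots,r_{m,1}).$$
In the same way, if $I\in B$, then $I\in\mathit{Down}_\varphi$ is equivalent to
$$v:=\bigwedge_j(s_{j,0}\vee s_{j,1})\wedge\varphi(s_{1,1},\dots,s_{m,1}).$$
The required formula is $(\neg B\wedge u)\vee(B\wedge\neg v)$.

(b) Let $N=12m$, and let $G$ be a uniformly random $N\times m$ matrix over $\mathbb F_2$. For two fixed linearly independent vectors, each row is orthogonal to both with probability $1/4$. By Hoeffding's inequality, at least $N/2$ rows are orthogonal to both with probability at most $e^{-N/8}$. Since $4^me^{-3m/2}<1$, there is a matrix $G$ in which any $N/2$ rows have a kernel of dimension at most $1$.

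Take this $G$ as advice, and put $E(w)=E'(w)=Gw$. Let $I\in B$ iff at least $N/2$ blocks are heavy in $I$.

Suppose that $I\notin B$. By Observation 2, each light block either rules out $I\in\mathit{Up}_\psi$, or determines one coordinate of $Gw$ for every witness $w$. The resulting linear system has at most two solutions. We find them by Gaussian elimination, and test each against $\psi$ and against all blocks. If $I\in B$, we decide $I\in\mathit{Down}_\varphi$ in the same way from the heavy blocks.

This polynomial-time procedure can be converted into a circuit in polynomial time. $\Box$

**Lemma 2.** *If $(q_+,q_-)$ is $n$-feasible and $|X|=n$, then $X$ has a hub system in which, for all $Z$,*
$$|H^+(Z)|\le12(n+1)^2q_++2,\qquad|H^-(Z)|\le12(n+1)^2q_-.$$

**Proof.** For each pair $i\le j$, choose $t$ as in Definition 5. Form a family $F_{ij}$ by including each $t$-element subset of $X$ independently with probability $\min\{1,\,2(n+1)/\binom{j-i}{t-i}\}$. Put
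$$H^+(Z)=\{Z,X\}\cup\bigcup_{j\ge|Z|}\big(F_{|Z|,j}\cap[Z,X]\big),\qquad
H^-(R)=\bigcup_{i\le|R|}\big(F_{i,|R|}\cap[\emptyset,R]\big).$$

For $Z\subseteq R$, every member of $F_{|Z|,|R|}\cap[Z,R]$ lies in $H^+(Z)\cap H^-(R)$. The probability that there is no such member is at most $e^{-2(n+1)}$, and there are $3^n$ pairs $Z\subseteq R$.

Each set $F_{|Z|,j}\cap[Z,X]$ has expected size at most $2(n+1)q_+$. Each set $F_{i,|R|}\cap[\emptyset,R]$ has expected size at most $2(n+1)q_-$. We use the Chernoff bound $\Pr[Y\ge r]\le2^{-r}$, valid for $r\ge6\,\mathbb EY$. It shows that any one of these sets reaches six times its bound with probability at most $2^{-12(n+1)}$.

The total failure probability is at most
$$3^ne^{-2(n+1)}+2(n+1)2^n\,2^{-12(n+1)}<1.\qquad\Box$$

**Lemma 3.** *For $n\ge1$ and $q=n(n+1)\kappa^n$, the pair $(q,q)$ is $n$-feasible.*

**Proof.** Let $g(x)=1-\kappa^{-1/x}$. We first show that
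$$g(x)\,g(1-x)\ge1/16\qquad(0<x<1).\tag{1}$$
If $x<1/5$, then $g(x)>1-\kappa^{-5}>1/2$ and $g(1-x)>1-\kappa^{-1}>1/8$. The case $x>4/5$ is symmetric.

On $[1/5,4/5]$, put $z=(\ln\kappa)/x$, so that $0<z<1$. Then
$$(\ln g)'(x)=-\frac{z^2}{(e^z-1)\ln\kappa}.$$
The function $z^2/(e^z-1)$ increases on $(0,1)$, since its derivative has the sign of $(2-z)e^z-2$, which is positive there. As $z$ decreases in $x$, the function $\ln g$ is convex on $[1/5,4/5]$. Hence $g(x)g(1-x)\ge g(1/2)^2=1/16$, which proves (1).

Next we show that, for all $i\le t\le j$,
$$\min\{\alpha(i,t,j),\beta(i,t,j)\}\le(n+1)\kappa^n.\tag{2}$$
This is clear if $t\in\{i,j\}$. Otherwise let $d=j-i$, $x=(t-i)/d$, and $y=1-x$. Apply the inequality $\binom ab\le p^{-b}(1-p)^{-(a-b)}$ with $p=g(y)$ and with $p=g(x)$. This gives
$$\binom{n-i}{t-i}^{y}\le g(y)^{-xyd}\kappa^{n-t},\qquad
\binom j{j-t}^{x}\le g(x)^{-xyd}\kappa^{t}.$$
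By (1), the product of the two right-hand sides is at most $16^{xyd}\kappa^n$.

For the binary entropy $\mathrm H$, the standard bounds $\binom d{xd}\ge2^{d\,\mathrm H(x)}/(d+1)$ and $\mathrm H(x)\ge4xy$ give $\binom{j-i}{t-i}\ge16^{xyd}/(n+1)$. Therefore $\alpha^y\beta^x\le(n+1)\kappa^n$, and (2) follows.

Finally, given $i\le j$, take the largest $t\le j$ with $\alpha(i,t,j)\le(n+1)\kappa^n$. If $t=j$, then $\beta(i,t,j)=1$. Otherwise (2) gives $\beta(i,t+1,j)\le(n+1)\kappa^n$, and so
$$\beta(i,t,j)=\frac{t+1}{t+1-i}\,\beta(i,t+1,j)\le q.\qquad\Box$$

### Proof of Proposition 1

Let $\rhd$ be intermediate, and let $M$ be a model of $P$. Since $S\rhd_M A$ implies $M\models A$, the operator $T_P^\rhd(\cdot,M)$ maps subsets of $M$ to subsets of $M$. It is also monotone. Adding a fact from $M$ keeps $M$ a model and can only enlarge the values of the operator. This gives (P2).

For monotone $A$, both $S\models^\forall_M A$ and $S\models^\exists_M A$ are equivalent to $S\models A$. For monotone $P$, the iteration therefore yields the least model. This gives (P1).

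For the FLP semantics, adding a fact from $M$ adds to the reduct a rule that $M$ satisfies. So $M$ remains a minimal model of the reduct, and (P2) holds.

Now let $P$ be monotone, with least model $M_0$. Every FLP-answer set is a model of $P$, so it contains $M_0$. Since $M_0$ satisfies every reduct, only $M_0$ can be an answer set. By monotonicity, a subset of $M_0$ that satisfies the reduct for $M_0$ is a model of $P$. Hence $M_0$ is an answer set, and (P1) holds. $\Box$

### Proof of Proposition 2

Fix an encoding from Lemma 1. We regard formulas as sets of clauses, so there are $2^{O(m^3)}$ of them. For each satisfiable $\psi$, fix an assignment $w_\psi\models\psi$. We associate with $\psi$ two kinds of *tests*.

- A lower test $(\psi,S)$, with $S\in L(E(w_\psi))$, *fires* on $\varphi$ if $\sigma(A_{\psi,\varphi},S)=0$.
- An upper test $(\psi,S')$, with $S'\in U(E'(w_\psi))$, *fires* on $\varphi$ if $\sigma(A_{\varphi,\psi},S')=1$.

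*No test fires on an unsatisfiable $\varphi$.* In this case $\mathit{Up}_\varphi=\mathit{Down}_\varphi=\emptyset$. The solutions of $A_{\psi,\varphi}$ are $\mathit{Up}_\psi\cup B$, which is upward closed and contains $S$. The solutions of $A_{\varphi,\psi}$ are $B\setminus\mathit{Down}_\psi$, which is upward closed and does not contain $S'$. Both c-atoms are thus monotone, and the claim follows from Observation 1(2).

*For every nonempty set $\mathcal G$ of satisfiable formulas, some test fires on at least half of $\mathcal G$.* Let $p(\psi,\varphi)$ be the fraction of lower tests of $\psi$ that fire on $\varphi$. Let $p'(\psi,\varphi)$ be the corresponding fraction of upper tests.

Let $\psi$ and $\varphi$ be satisfiable. By Observation 2, inclusion matches $L(E(w_\psi))$ with $U(E'(w_\varphi))$. For each matched pair $S\subseteq S'$, Observation 1(1) gives $\sigma(A_{\psi,\varphi},S)=0$ or $\sigma(A_{\psi,\varphi},S')=1$. In the first case, $(\psi,S)$ fires on $\varphi$. In the second, $(\varphi,S')$ fires on $\psi$. Hence
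$$p(\psi,\varphi)+p'(\varphi,\psi)\ge1.$$

Choose $\psi$ and $\varphi$ independently and uniformly from $\mathcal G$. Choose a kind of test by a fair coin, and then a uniform test of $\psi$ of that kind. It fires on $\varphi$ with probability
$$\tfrac12\,\mathbb E\,[p(\psi,\varphi)+p'(\psi,\varphi)]=\tfrac12\,\mathbb E\,[p(\psi,\varphi)+p'(\varphi,\psi)]\ge\tfrac12.$$
The test is independent of $\varphi$, so the claim follows by averaging.

Now start with the set of all satisfiable formulas. Repeatedly choose a test that fires on at least half of the remaining formulas, and remove those on which it fires. After $O(m^3)$ steps none remains.

The advice lists the chosen tests and, in case (b), the matrix $G$. Given $\varphi$, a lower test yields the probe $P(A_{\psi,\varphi},S)$ with bit $1$. An upper test yields the probe $P(A_{\varphi,\psi},S')$ with bit $0$. Lemma 1 constructs these probes in polynomial time. Items 1 and 2 follow from the first claim and the choice of tests. $\Box$

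### Proof of Corollary 1

For items 1 and 2, use cases (a) and (b) of Proposition 2, respectively. Run the checker on each probe, and stop it when it exceeds the time bound assumed for monotone programs. Say that a run on the $k$-th probe raises an *alarm* if it is stopped or if its answer differs from $c_k$.

If $\varphi$ is unsatisfiable, all probes are monotone. No run is stopped, and each raises an alarm with probability at most $1/4$. If $\varphi$ is satisfiable, then for some $k$ a run raises an alarm with probability at least $3/4$.

Repeat each run $O(m^3)$ times, and accept if some probe has a majority of alarms. The error probability is then less than the inverse of the number of formulas, so one choice of random bits works for all $\varphi$. Fixing these bits and the advice gives circuits of the stated sizes.

For item 3, $\varphi$ is unsatisfiable iff $\sigma(A_k,S_k)=c_k$ for all $k$. Under the hypothesis, each of these equalities has a polynomial-size certificate. $\Box$

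### Proof of Proposition 3

Suppose that each of $K$ subsets of $A_d$ has the following property: changing its membership in $A_c$, and nothing else, changes $\sigma(A,S)$. Such a change moves the acceptance probability by at least $1/2$. On $P(A,S)$, the checker therefore queries each of these sets with probability at least $1/2$. Some run makes at least $K/2$ queries.

Let $|D|=n$. If $\sigma$ is proper and yields only minimal models, take $A=(D,2^D)$ and $S=\emptyset$. Then $\sigma(A,S)=1$. After any solution $I$ is removed, $I$ is a model of the probe that is strictly contained in $M_A$, so the value becomes $0$. Here $K=2^n$.

For the semantics of Marek and Remmel, take $A=(D,\{D\})$ and $|S|=n-1$. Then $\sigma(A,S)=0$. Adding any $I\subseteq S$ as a solution changes the value to $1$. Here $K=2^{n-1}$. $\Box$

### Proof of Proposition 4

Let $|D|=n$ and $i\le t<j$. Choose uniformly a pair $S\subseteq S'\subseteq D$ with $|S|=i$ and $|S'|=j$. Define three c-atoms with domain $D$ by
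$$A^+_c=\{I\mid |I|>t\text{ or }I\supseteq S\},\qquad
A^-_c=\{I\mid |I|>t\text{ and }I\not\subseteq S'\},$$
$$A^*_c=\{I\mid |I|\le t\text{ and }I\supseteq S\}\cup A^-_c.$$
The c-atoms $A^+$ and $A^-$ are monotone, with $S\in A^+_c$ and $S'\notin A^-_c$. Hence $\sigma(A^+,S)=1$ and $\sigma(A^-,S')=0$.

Let $p$ be the probability that the checker accepts on $P(A^*,S)$. Let $p'$ be the probability that it rejects on $P(A^*,S')$. Both are taken over the pair and the random bits. By Observation 1(1), for each pair at least one of these two answers is wrong. Thus
$$p+p'\le5/4.\tag{3}$$

Fix $S$ and the random bits. The run on $P(A^+,S)$ is then determined, and it makes at most $q_+$ queries. The run on $P(A^*,S)$ is identical unless one of these queries $I$ has $|I|>t$ and $I\subseteq S'$.

For a fixed $I$ with $|I|>t$, the probability that $I\subseteq S'$ is $0$ if $|I\cup S|>j$. Otherwise it is $1/\alpha(i,|I\cup S|,j)$, which is at most $1/\alpha(i,t+1,j)$. Therefore
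$$p\ge\frac34-\frac{q_+}{\alpha(i,t+1,j)}.$$

Similarly, fix $S'$ and the random bits. The run on $P(A^*,S')$ is identical to the run on $P(A^-,S')$ unless the latter queries a set $I$ with $|I|\le t$ and $I\supseteq S$.

For a fixed $I$ with $|I|\le t$, the probability that $I\supseteq S$ is $0$ if $|I\cap S'|<i$. Otherwise it is $1/\beta(i,|I\cap S'|,j)$, which is at most $1/\beta(i,t,j)$. Therefore
$$p'\ge\frac34-\frac{q_-}{\beta(i,t,j)}.$$

By (3), the two subtracted terms add up to at least $1/4$. It follows that
$$\alpha(i,t+1,j)\le8q_+\quad\text{or}\quad\beta(i,t,j)\le8q_-.\tag{4}$$

Given $i\le j$, take the largest $t\le j$ with $\alpha(i,t,j)\le8q_+$. It exists because $\alpha(i,i,j)=1$. If $t=j$, then $\beta(i,t,j)=1$. Otherwise (4) gives $\beta(i,t,j)\le8q_-$. $\Box$

### Proof of Proposition 5

Use the hub systems of Lemma 2 on sets of size $n$, and those of Example 3 on the other sets. To decide $S\models^H_M A$, put $X=M\cap A_d$ and $R=S\cap A_d$. Query $X$ and $R$, and continue as follows.

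1. If $X\notin A_c$, answer no.
2. If $R\in A_c$, query $H^+(R)$. If all its members are solutions, answer yes.
3. If $R\notin A_c$, query $H^-(R)$. If none of its members is a solution, answer no.
4. If no answer has been given, query all subsets of $X$ and apply Definition 6.

Step 1 is correct because $X$ belongs to every $H^+(Z)$. Step 2 is correct with $Z=R$. Step 3 is correct because $H^+(Z)$ meets $H^-(R)$ for every $Z\subseteq R$.

If $A$ is convex and $X\in A_c$, then the solutions contained in $X$ are upward closed within $X$. So step 4 is never reached for convex $A$. The procedure then makes at most $2+|H^+(R)|$ queries if $R\in A_c$, and at most $2+|H^-(R)|$ otherwise.

The candidate $M_A$ is always a model of $P(A,S)$. The iteration reaches it iff $S\models^H_{M_A}A$. One call of the procedure therefore checks a probe, within the stated cost. On other inputs, the checker tests that $M$ is a model and carries out the iteration. $\Box$

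### Proof of Corollary 2

1. Suppose that a checker has cost $(q,q)$ at width $n$. Let $k=\lfloor n/6\rfloor$, $i=2k$, and $j=4k$. Put $Q=\binom{4k}k/\binom{2k}k$. If $t\ge3k$, then $\alpha(i,t,j)\ge Q$. If $t\le3k$, then $\beta(i,t,j)\ge Q$. Proposition 4 thus gives $8q\ge Q$. By Stirling's formula, $Q=\Theta((64/27)^k)=\Theta(\kappa^n)$.

2. On each nonempty finite set, use a hub system given by Lemmas 2 and 3. We take the first such system in a fixed enumeration, so that it is computable. The procedure above then evaluates $\models^H$ on a convex c-atom with $O(n^4\kappa^n)$ queries. Testing that $M$ is a model takes at most $\ell$ queries. The iteration has at most $\ell+1$ rounds, each with at most $\ell$ evaluations. $\Box$

### Proof of Proposition 6

Let $|Y|=4$ and $f:2^Y\to\{0,1\}$. Define $f'$ as follows, where $J$ ranges over the two-element subsets of $Y$:
$$\begin{aligned}
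f'(Y)&=f(Y),\qquad f'(\emptyset)=f(\emptyset)\wedge f(Y),\\
f'(J)&=f'(\emptyset)\vee\big(f(J)\wedge f(Y)\big),\\
f'(I)&=f'(\emptyset)\vee\Big(f(I)\wedge\bigwedge_{J\supset I}f'(J)\Big)&&\text{if }|I|=1,\\
f'(I)&=\big(f(I)\wedge f(Y)\big)\vee\bigvee_{J\subset I}f'(J)&&\text{if }|I|=3.
\end{aligned}$$
If $|Y|=1$, use only the first line.

By inspection, $f'$ is monotone, and $f'=f$ if $f$ is monotone. The map $f\mapsto f'$ preserves the pointwise order. Each value of $f'$ depends on at most six values of $f$, or on at most two if $|Y|=1$.

Let $X=M\cap A_d$, and let $f$ be the indicator of $A_c$ on $2^X$. Split $X$, in a fixed way, into groups of four and at most three singletons. Apply the operation to each group in turn, separately for every setting of the atoms outside that group. Call the result $Ff$.

Because the operation preserves the pointwise order, it preserves monotonicity in the atoms treated earlier. Hence $Ff$ is monotone. Moreover, $F$ preserves the pointwise order, fixes monotone functions, and satisfies $Ff(X)=f(X)$.

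The functions
$$f_\forall(R)=\bigwedge_{I\in[R,X]}f(I),\qquad f_\exists(R)=\bigvee_{I\subseteq R}f(I)$$
are monotone, and $f_\forall\le f\le f_\exists$. Applying $F$ gives $f_\forall\le Ff\le f_\exists$. Also, $Ff(R)=1$ implies $f(X)=Ff(X)=1$.

The relation defined by $S\rhd_M A\iff Ff(S\cap A_d)=1$ is therefore intermediate. It is evaluated with at most $8\cdot6^{n/4}$ queries. As before, $O(\ell^2)$ evaluations suffice to check a candidate. $\Box$
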